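# A Short Proof of the Dynamic Regret Bounds in Online Submodular Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lesage-Landry and Pallage bound the dynamic regret of two algorithms for constrained online submodular minimization: a greedy update (`OSGA`) and a projected gradient update (`OSPGD`). We prove both theorems directly from the definitions. For `OSGA`, one chain of inequalities suffices. For `OSPGD`, we count the time intervals during which an element stays inside, or stays outside, the round optimum, and charge one unit to each. The argument needs no convexity theorem for the Lovász extension, no imported subgradient lemma, and no summation by parts. Both theorems are false as printed. We correct them, keep their rates, and show by examples that each correction is needed.

## 1 Introduction

In online submodular minimization, a feasible subset of $\{1,\dots,n\}$ is chosen in each of $T$ rounds, and the round's submodular loss is revealed afterwards. The dynamic $\alpha$-regret $\mathtt R^{\rm d}_\alpha(T)$ compares the total loss with $\alpha$ times the sum of the round minima.

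Lesage-Landry and Pallage [1] give two main theorems, numbered 5 and 9 in the arXiv version, to which we refer throughout. In the notation introduced below, they read

$$\texttt{OSGA}:\quad \mathtt R^{\rm d}_\alpha(T)\le \frac{\alpha L}{\beta}\,\tilde V_T, \tag{1}$$

$$\texttt{OSPGD}:\quad \mathtt R^{\rm d}_\alpha(T)\le \alpha\Big(\sqrt n\,\delta V_T+\frac{5n}{2\delta}+4M\delta\Big)\sqrt T. \tag{2}$$

Neither can be proved literally, as Section 5 shows. Bound (1) omits the first round. Its proof also uses $L$ as a Euclidean Lipschitz constant, although $L$ is defined for the Hamming distance. In (2), $\delta V_T$ should be $V_T/\delta$, the constant $M$ should be squared, and $M$ must bound the loss on infeasible sets too. With these repairs, the argument of [1] gives

$$\mathtt R^{\rm d}_\alpha(T)\le \alpha\Big(\frac{\sqrt n\,V_T}{\delta}+\frac{5n}{2\delta}+8M^2\delta\Big)\sqrt T. \tag{3}$$

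We prove the repaired theorems for arbitrary feasible sets, with constants that are no larger.

**Related work.** Hazan and Kale [2] introduced online gradient descent on the Lovász extension. Jegelka and Bilmes [3] added constraints, approximate rounding, and approximating functions. Both papers study static regret. The dynamic analysis of gradient descent is due to Zinkevich [4]; see also [5] and [6, Section 10.1]. Yang et al. [5, Section 2.2] show in a few lines that playing the previous minimizer has regret bounded by the path length. The greedy theorem of [1] is an approximate version of that fact.

Matsuoka, Ito, and Ohsaka [7] obtain nearly tight tracking bounds for submodular minimization. As we recall it, their bound already uses the Hamming path length, so we claim no novelty for that form of our estimate. We did not have their full text at hand and cannot exclude overlap with their argument. Recently, Farzin, Braun, and Shames [8] treated bandit feedback using the Euclidean path length.

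Several ingredients below are classical. Inequality (8) is the easy half of Edmonds' greedy theorem [9]. Bounds on the norm of the greedy vector appear in [2,3], and the underlying estimate on partial sums is also in [10, Claim A.3]. The one-step distance inequality is from [4]. Cutting time where the comparator changes is familiar from expert tracking [11]; here the cuts are made separately for each element. Our contributions are as follows.

- We prove the greedy theorem without the factor $\alpha/\beta$. The earlier proof was already short and the idea is that of [5], so the simplification here is modest. The generic-approximation variant, which has its own calculation in [1], becomes a special case.
- We give a self-contained proof of the gradient theorem from two telescoping sums, one over elements and one over time. This is the main simplification, and it improves every term of (3).
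- We give counterexamples to (1) and (2) that account for each change to the statements.

Section 2 fixes notation. Sections 3 and 4 contain the proofs, Section 5 the examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Online optimization

Let $V=\{1,\dots,n\}$ and let $\mathcal S\subseteq 2^V$ be a nonempty feasible family. In round $t$, the decision is $S_t\in\mathcal S$ and the loss is $f_t:2^V\to\mathbb R$. Fix round optima $S_t^\star\in\arg\min_{S\in\mathcal S}f_t(S)$.

**Definition 1.** For $\alpha\ge1$, the dynamic $\alpha$-regret is
$$\mathtt R^{\rm d}_\alpha(T)=\sum_{t=1}^T\big(f_t(S_t)-\alpha f_t(S_t^\star)\big).$$

As in [1], the benchmark presupposes an $\alpha$-approximate solution, that is, some $S\in\mathcal S$ with $f_t(S)\le\alpha f_t(S_t^\star)$. This forces $\alpha=1$ or $f_t(S_t^\star)\ge0$. In either case,
$$\alpha f_t(S_t^\star)\ge\beta f_t(S_t^\star)\qquad\text{for }1\le\beta\le\alpha. \tag{4}$$

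Write $\boldsymbol\chi_A$ for the characteristic vector of $A$, and $d(A,B)=\operatorname{card}(A\ominus B)$ for the size of the symmetric difference. The Euclidean and Hamming variations of the optima are
$$V_T=\sum_{t=2}^T\sqrt{d(S_t^\star,S_{t-1}^\star)},\qquad H_T=\sum_{t=2}^T d(S_t^\star,S_{t-1}^\star).$$
Since $d\le n$, we have $H_T\le\sqrt n\,V_T$.

### 2.2 Submodularity

Each $f_t$ satisfies $f_t(\emptyset)=0$ and is submodular:
$$f_t(B\cup\{i\})-f_t(B)\le f_t(A\cup\{i\})-f_t(A)\qquad\text{for }A\subseteq B\subseteq V\setminus\{i\}.$$

Given $\mathbf x\in[0,1]^n$, list the elements of $V$ by decreasing coordinate, breaking ties by any fixed rule. Let $P_i$ be the set of elements listed before $i$. The *greedy vector* $\mathbf g$ of $f_t$ at $\mathbf x$ and the *Lovász extension* $\hat f_t$ are defined by
$$g_i=f_t(P_i\cup\{i\})-f_t(P_i),\qquad \hat f_t(\mathbf x)=\mathbf g^\top\mathbf x. \tag{5}$$

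A rounding map from $\operatorname{conv}\mathcal S=\operatorname{conv}\{\boldsymbol\chi_S:S\in\mathcal S\}$ to $\mathcal S$ has *guarantee* $\alpha$ if $f_t(\operatorname{rounding}(\mathbf x))\le\alpha\hat f_t(\mathbf x)$.

## 3 Greedy approaches

A function $\tilde f_t$ is a *$\beta$-approximation* of $f_t$, for $\beta\ge1$, if $f_t\le\tilde f_t\le\beta f_t$. In applications it is also easy to minimize, but this plays no role in the regret. Starting from any $S_1\in\mathcal S$, `OSGA` plays
$$S_{t+1}=\tilde S_t^\star\in\arg\min_{S\in\mathcal S}\tilde f_t(S).$$

Put $\tilde V_T=\sum_{t=2}^T\sqrt{d(\tilde S_t^\star,\tilde S_{t-1}^\star)}$. Let $D_1=\sqrt{d(S_1,\tilde S_1^\star)}\le\sqrt n$ be the initial error. The hypotheses of [1] are the following.

**Assumption 2.** For all $t$ and all $A,B\in\mathcal S$, we have $|\tilde f_t(A)|\le M$ and $|\tilde f_t(A)-\tilde f_t(B)|\le L\,d(A,B)$.

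**Theorem 3.** *Let $\tilde f_t$ be a $\beta$-approximation of $f_t$, and let $\alpha\ge\beta$. If $|\tilde f_t(A)-\tilde f_t(B)|\le K\sqrt{d(A,B)}$ for all $t$ and all $A,B\in\mathcal S$, then `OSGA` satisfies*
$$\mathtt R^{\rm d}_\alpha(T)\le K\,(D_1+\tilde V_T).$$
*Under Assumption 2, one may take $K=\sqrt{2ML}$. In particular, the regret is sublinear whenever $\tilde V_T$ is.*

**Proof.** By (4), the approximation property, and the update,
$$\alpha f_t(S_t^\star)\ge\beta f_t(S_t^\star)\ge\tilde f_t(S_t^\star)\ge\tilde f_t(S_{t+1}).$$
Round $t$ therefore contributes at most $\tilde f_t(S_t)-\tilde f_t(S_{t+1})\le K\sqrt{d(S_t,S_{t+1})}$. Summing over $t$ gives the bound. Under Assumption 2, use $\min\{2M,Ld\}\le\sqrt{2MLd}$. ∎

If $L$ is read as a Euclidean constant, as in the proof in [1], then $K=L\le\alpha L/\beta$. This gives (1) with the first round restored. If $L$ is read as it is defined in [1], the constant $\sqrt{2ML}$ is attained (Section 5.1). The choice $\tilde f_t=f_t$ and $\alpha=\beta=1$ covers the unconstrained case [1, Corollary 6].

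Next, let $f_t\ge0$ have a *generic approximation* $\tilde f^{\rm g}_t(S)=\sqrt{\sum_{i\in S}c_{t,i}}$. This means that $\tilde f^{\rm g}_t\le f_t\le\gamma\tilde f^{\rm g}_t$ for some $\gamma\ge1$. Suppose $0\le c_{t,i}\le\tilde L^{\rm g}$. The algorithm `OSGGA` takes $S_{t+1}$ to minimize $(\tilde f^{\rm g}_t)^2$ over $\mathcal S$. Define $D_1$ and $\tilde V^{\rm g}_T$ from these minimizers as above.

**Corollary 4.** *For $\alpha\ge\gamma$, `OSGGA` satisfies $\mathtt R^{\rm d}_\alpha(T)\le\gamma\sqrt{\tilde L^{\rm g}}\,(D_1+\tilde V_T^{\rm g})$.*

**Proof.** `OSGGA` is `OSGA` run with the $\gamma$-approximation $\gamma\tilde f_t^{\rm g}$. Since $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, Theorem 3 applies with $K=\gamma\sqrt{\tilde L^{\rm g}}$. ∎

This is the rate of [1, Corollary 8], whose proof also uses $\alpha\ge\gamma$. Our constant is different, and no positive lower bound on the losses is required.

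## 4 Projected gradient descent-based approach

Starting from any $\mathbf x_1\in\operatorname{conv}\mathcal S$, `OSPGD` sets
$$S_t=\operatorname{rounding}(\mathbf x_t),\qquad \mathbf x_{t+1}=\operatorname{proj}_{\operatorname{conv}\mathcal S}(\mathbf x_t-\eta\mathbf g_t).$$
Here $\eta>0$, the projection is Euclidean, and $\mathbf g_t$ is the greedy vector of $f_t$ at $\mathbf x_t$.

**Theorem 5.** *Suppose that $|f_t|\le M$ on $2^V$ for all $t$, and that the rounding has guarantee $\alpha$. Then `OSPGD` satisfies*
$$\mathtt R^{\rm d}_\alpha(T)\le\alpha B_T,\qquad\text{where } B_T=\frac{n+H_T}{2\eta}+\frac52\,\eta M^2T. \tag{6}$$
*In particular, for $\eta=\delta/\sqrt T$,*
$$\mathtt R^{\rm d}_\alpha(T)\le\alpha\Big(\frac{\sqrt n\,V_T}{2\delta}+\frac{n}{2\delta}+\frac52M^2\delta\Big)\sqrt T, \tag{7}$$
*which is sublinear if $V_T=o(\sqrt T)$.*

**Proof.** For any $A\subseteq V$, submodularity gives $g_{t,i}\le f_t((P_i\cap A)\cup\{i\})-f_t(P_i\cap A)$. Summed over $i\in A$, the right side telescopes:
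$$\mathbf g_t^\top\boldsymbol\chi_A\le f_t(A),\qquad\text{with equality for }A=V. \tag{8}$$
Thus the positive entries of $\mathbf g_t$ add up to at most $M$, and all its entries add up to at least $-M$. The negative entries then add up to at least $-2M$, so $\|\mathbf g_t\|_2^2\le M^2+(2M)^2=5M^2$.

Let $\mathbf u_t=\boldsymbol\chi_{S_t^\star}$. By (5) and (8), $\hat f_t(\mathbf x_t)-f_t(S_t^\star)\le\mathbf g_t^\top(\mathbf x_t-\mathbf u_t)$. Projection does not increase the distance to $\mathbf u_t\in\operatorname{conv}\mathcal S$, so $\|\mathbf x_{t+1}-\mathbf u_t\|_2^2\le\|\mathbf x_t-\mathbf u_t-\eta\mathbf g_t\|_2^2$. Expanding the square gives
$$2\eta\big(\hat f_t(\mathbf x_t)-f_t(S_t^\star)\big)\le5\eta^2M^2+\sum_{i=1}^n\Big[(x_{t,i}-u_{t,i})^2-(x_{t+1,i}-u_{t,i})^2\Big]. \tag{9}$$

Call a maximal interval of rounds on which $u_{t,i}$ is constant a *run* of element $i$. Over a run, the $i$th bracket in (9) telescopes to a difference of two numbers in $[0,1]$, so it contributes at most $1$. Each element has one initial run, and one more each time it enters or leaves the optimum. There are therefore $n+H_T$ runs in all, and summing (9) yields
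$$\sum_{t=1}^T\big(\hat f_t(\mathbf x_t)-f_t(S_t^\star)\big)\le B_T. \tag{10}$$
The rounding guarantee turns (10) into (6), and $H_T\le\sqrt n\,V_T$ gives (7). ∎

The proof in [1] imports three facts: the Lovász extension is convex, the greedy vector is a subgradient, and its norm is $O(M)$. Because the comparator is a vertex of the cube, the single inequality (8) does the work of all three.

The standard dynamic analyses [1,4,5,6] also produce cross terms between the iterate and the comparator's displacement. These are isolated by summation by parts or a three-point expansion, and then bounded by Cauchy–Schwarz. Within a run the comparator's coordinate does not move, so no cross term arises. The projection may couple the coordinates, but this is harmless because they are separated only after (9).

Inequality (10) does not involve the rounding, so it also covers the randomized setting of [1, Corollary 10].

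**Corollary 6.** *Let $\mathbf x_1$ and the losses be fixed in advance, with $|f_t|\le M$ on $2^V$. Suppose that the roundings are independent and satisfy $\mathbb E[f_t(S_t)]=\hat f_t(\mathbf x_t)$. Then $\mathbb E[\mathtt R_1^{\rm d}(T)]\le B_T$. For $0<\epsilon<1$, with probability at least $1-\epsilon$,*
$$\mathtt R_1^{\rm d}(T)\le B_T+M\sqrt{2T\log(1/\epsilon)}.$$

**Proof.** The iterates $\mathbf x_t$ are deterministic, so the first claim is (10). Hoeffding's inequality [12] states that a sum of $T$ independent variables in $[-M,M]$ exceeds its mean by more than $s>0$ with probability at most $\exp(-s^2/(2M^2T))$. Apply it to $\sum_t f_t(S_t)$. ∎

## 5 Counterexamples to the printed bounds

The proofs above do not depend on this section. Its purpose is to show why their statements differ from (1) and (2).

### 5.1 The greedy bound

For $T=1$, the right side of (1) is zero, while a poor initial decision has positive regret. A first-round term is therefore needed.

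The constant in (1) fails even with an optimal start. Split $V$ into two sets $A$ and $B$ of size $k$. Take $\mathcal S=2^V$, $\alpha=\beta=1$, $S_1=A$, and
$$f_t(S)=\tilde f_t(S)=(-1)^tL\big(\operatorname{card}(S\cap A)-\operatorname{card}(S\cap B)\big).$$
Assumption 2 holds with $M=kL$. The unique minimizer alternates between $A$ and $B$, so $D_1=0$ and $\tilde V_T=\sqrt{2k}\,(T-1)$. The regret is
$$2kL(T-1)=\sqrt{2ML}\,\tilde V_T.$$
For $T\ge2$, this exceeds (1) by the factor $\sqrt{2k}$ and meets Theorem 3 with equality.

### 5.2 The step size in the gradient bound

Take $n=2$, $\mathcal S=\{\{1\},\{2\}\}$, and $f_t(S)=\operatorname{card}(S\cap\{i_t\})$, so that $M=1$. Rounding to a largest coordinate has guarantee $\alpha=2$. Let $T=10^6$ and $\delta=1/4$, so that $\eta=1/4000$. Let $i_t$ alternate between $1$ and $2$ in $125$ blocks of $8000$ rounds, and start at $\mathbf x_1=\boldsymbol\chi_{\{i_1\}}$.

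Each update moves mass $1/8000$ away from $i_t$, so the iterate crosses the segment $\operatorname{conv}\mathcal S$ exactly once per block. The algorithm pays $1$ in each of the first $4000$ rounds of a block, while the optimum always pays $0$. The regret is thus at least $500{,}000$.

Since $V_T=124\sqrt2$, the right side of (2) is only $2(62+20+1)\cdot1000=166{,}000$. The term $\delta V_T$ therefore fails even when $M=1$.

### 5.3 The loss bound in the gradient bound

Take $n=3$, $\mathcal S=\{\emptyset,\{2\},\{3\}\}$, and $\delta=1$. Break ties in favour of the smaller index. For a parameter $1\le c\le\sqrt T$, use in every round the loss
$$f(S)=c\operatorname{card}(S\cap\{2,3\})+2\sqrt T\,\operatorname{card}(S\cap\{1\})\operatorname{card}(\{2,3\}\setminus S).$$
It is submodular, being a modular function plus a directed cut function. The optimum is $\emptyset$, so $V_T=0$. On $\operatorname{conv}\mathcal S$ we have $\hat f(\mathbf x)=c(x_2+x_3)$, so rounding $\mathbf x$ to $\{i:x_i=1\}$ has guarantee $1$.

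Start at $\mathbf x_1=(0,1,0)$. Then
$$\mathbf g_1=(2\sqrt T,\;c,\;c-2\sqrt T),\qquad \mathbf x_1-\eta\mathbf g_1=(-2,\;1-\eta c,\;2-\eta c).$$
Since $\eta c\le1$, the latter point projects to $(0,0,1)$. By symmetry, the iterates alternate between these two vertices, and the regret is $cT$.

- For $c=\sqrt T$, the regret is $T^{3/2}$ and $\max_{2^V}|f|=4\sqrt T$, so (2) would give $O(T)$. The last term of (2) therefore cannot be linear in $M$.
- For $c=1$, we have $|f|\le1$ on $\mathcal S$, yet the regret is $T$. A bound on the feasible sets alone is therefore insufficient.

## 6 Conclusion

Once corrected, both dynamic regret theorems of [1] follow quickly from the definitions. The greedy bound compares each decision with the next one. The gradient bound uses submodularity once and then counts the runs of each element in the sequence of optima. Both proofs apply to arbitrary feasible families, and the gradient bound improves all three terms of the repaired estimate (3).
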